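# The Sample Complexity of Adversarially Robust Regression with Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a two-layer neural network so that it remains accurate at adversarially perturbed inputs. Consider ReLU networks of arbitrary width and bounded path norm with Gaussian inputs in $\mathbb R^d$. An $L^2$-error $\varepsilon$ is attainable from $d\cdot\mathrm{poly}(1/\varepsilon)$ samples, while uniform accuracy suffers from the curse of dimensionality. We show that an error $\varepsilon$ under perturbations of radius $h\le1$ takes $d\exp(\tilde\Theta(\min\{d,h/\sqrt\varepsilon\}))$ samples. First, we prove that no estimator avoids this cost. Second, we prove that ordinary least squares attains it, by bounding the adversarial error of a network in terms of its $L^2$-error, uniformly in width and dimension. The minimax adversarial risk in high dimension is therefore $h^2/\log^2(n/d)$, up to powers of $\log\log(n/d)$. We extend the results to $\ell_p$-attacks, and the upper bounds to Gaussian-smoothed covariates.

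## 1. Introduction

We consider regression in high dimension. The data are $n$ independent pairs satisfying
$$Y_i=f^*(X_i)+e_i,\qquad X_i\sim N(0,I_d),\quad e_i\sim N(0,1),\tag{1}$$
where $e_i$ is independent of $X_i$ and $f^*$ is an unknown two-layer network with bounded weights. At test time, an adversary sees the estimator $\hat f$ and a fresh input $X$, and moves $X$ by a distance of at most $h$. We measure the error by $\|\hat f-f^*\|_{(h)}$, where
$$\|f\|_{(h)}^2:=\mathbb E\Big[\sup_{|\delta|\le h}|f(X+\delta)|^2\Big].\tag{2}$$
Our aim is to find the sample size that makes this error small.

### 1.1. Background and Question

Two-layer networks with bounded weights are a basic example of a nonparametric class that avoids the curse of dimensionality. Whatever their width, they can be learned in $L^2$ from polynomially many samples [3, 4, 17].

This fails for the worst-case error. Dong and Ma [8], who cite robustness as a main reason to seek uniform accuracy, prove that uniform recovery of such networks requires exponentially many samples in $d$. Berner, Grohs and Voigtlaender [5] prove related bounds for deeper networks.

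The norm (2) lies between these two criteria. Imaizumi [14] uses it for regression on $[0,1]^d$ and shows that it is at least $c_dh^{d/2}$ times the sup-norm. In fixed dimension, robust and uniform accuracy are thus equivalent. In high dimension the comparison degenerates, so the lower bounds for uniform recovery do not apply. Two questions remain:

> *Can two-layer networks be learned robustly without the curse of dimensionality?*
>
> *How many more samples does robustness require than $L^2$-accuracy?*

### 1.2. Introduction to Robust Generalization

There are two common adversarial losses. The first compares $\hat f(X+\delta)$ with the label at the original point $X$. For this loss, Schmidt et al. [20] exhibit a polynomial gap between robust and standard sample complexity, and [2, 23] give Rademacher bounds. In regression this loss does not tend to zero, because $f^*$ itself varies over the ball [18].

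The second loss compares $\hat f(X+\delta)$ with $f^*(X+\delta)$, as in (2). It is known as the error-region or exact-in-the-ball risk [7, 12]. For this risk, Gourdeau et al. [13] discuss whether efficient learning on the Boolean cube implies efficient robust learning against small perturbations. Our second question is the counterpart for neural networks with Gaussian inputs.

Existing methods leave a wide gap on this question.

- Lower bounds in Gaussian space rest on concentration of measure [7, 11]. At radius $h\le1$, isoperimetry only forces an error set of measure $p$ to grow to measure $p^{1-o(1)}$. This gives no superpolynomial bound.
- Upper bounds follow from Gaussian smoothing, as in randomized smoothing [6] and Wang's Harnack inequality [22]. Smoothing at scale $\varepsilon$ gives a sample size of $d\,\mathrm{poly}(1/\varepsilon)\exp(O(h^2/\varepsilon^2))$.

We know of no sharper bound for this class in either direction.

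### 1.3. This Study

We show that the answer is governed by the effective dimension
$$d_\varepsilon:=\min\{d,\ h/\sqrt\varepsilon\}.$$
Our contributions are as follows.

(i) Every estimator needs $d\exp(c\,d_\varepsilon)$ samples, once $d_\varepsilon$ exceeds a constant. Robustness thus has a superpolynomial cost at every fixed radius, although the inputs have norm about $\sqrt d$.

(ii) Least squares succeeds with $d\exp(C(1+d_\varepsilon)\log^5(1/\varepsilon))$ samples. For fixed $\varepsilon$ this is linear in $d$, and no training method improves the exponent by more than a polylogarithmic factor.

(iii) The upper bound follows from a deterministic inequality between $\|f\|_{(h)}$ and the $L^2$-norm. It applies to every norm-bounded network, however it was trained.

(iv) Both bounds hold for $\ell_p$-attacks with $p\ge2$. The inequality also holds for smooth activations and for all covariate distributions with an independent Gaussian component.

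There are two technical contributions. First, an adversary can concentrate the inputs near the kinks of many neurons at once. We prove a dimension-free covering bound for the directions in which this is possible. Second, we construct a signed smoothing kernel that is sharp along all those directions and coarse in the others. We use a randomized nearest-direction rule to combine the directions, and its monotonicity keeps the error of each neuron close to its kink.

### 1.4. Organization

Section 2 defines the network classes and the estimator. Section 3 states the lower bound. Section 4 states the upper bounds and outlines their proof. Section 5 gives extensions, and Section 6 discusses what remains open. All proofs are in the appendix.

### 1.5. Notation

We write $|\cdot|$ for the Euclidean norm, $\gamma=N(0,I_d)$, and $\|f\|_p=(\mathbb E|f(X)|^p)^{1/p}$. The symbols $G$ and $g$ denote a standard Gaussian vector and scalar, independent of everything else. The ReLU is $\sigma(t)=\max\{t,0\}$. The Fourier transform of a measure $\nu$ is $\int e^{i\xi\cdot y}\nu(dy)$. The constants $c,C>0$ are universal and may change between occurrences. The notation $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

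## 2. Problem Setting and Preliminaries

### 2.1. Two-Layer Network Model

We consider functions
$$f(x)=\int\sigma(w\cdot x+b)\,\mu(dw,db),\tag{3}$$
where $\mu$ is a signed measure on $\mathbb R^d\times\mathbb R$ with $\int(|w|+|b|)\,d|\mu|<\infty$. Finite networks correspond to finitely supported $\mu$. We use two classes.

- $\mathcal F$ consists of the functions (3) with $\mu$ supported on $\{|w|^2+b^2=1\}$ and of total variation at most one. This is the usual unit ball of the path norm, or variation norm [3, 17].
- $\mathcal G$ consists of the functions (3) with $\int|w|\,d|\mu|\le1$.

We have $\mathcal F\subset\mathcal G$. The class $\mathcal G$ is invariant under translations of the input, and its members are 1-Lipschitz.

### 2.2. Estimator and Adversarial Risk

Throughout, $f^*\in\mathcal F$ and $h\in(0,1]$. The least squares estimator is any measurable choice of
$$\hat f^{\rm LS}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
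By compactness and Carathéodory's theorem, there is a minimizer with at most $n+1$ neurons. The risk of an arbitrary estimator, which need not be a network, is
$$R_n(\hat f):=\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_{(h)}.$$

**Remark 1.** Lipschitz continuity gives $\|f\|_{(h)}\le\|f\|_2+h$, so the interesting regime is $\varepsilon\ll h$. In that regime Lipschitz continuity gives no dimension-free control. For example, $f(x)=\sigma(\varepsilon-\mathrm{dist}(x,2hd^{-1/2}\mathbb Z^d))$ has $\|f\|_{(h)}=\varepsilon$, while its support has Gaussian measure at most $(C\varepsilon/h)^d$.

## 3. Lower Bound for Robust Estimation

We begin with the negative result.

**Theorem 1.** *There are universal constants $c,C_0>0$ with the following property. If $d_\varepsilon\ge C_0$ and $n\le d\exp(c\,d_\varepsilon)$, then every estimator satisfies $R_n(\hat f)>\varepsilon$.*

The hard functions are averages of $2^D$ windowed cosines of frequency $K\asymp D/h$ in $D$ variables. At a random input the cosines cancel, so the $L^2$-norm is exponentially small in $D$. On a lattice of covering radius at most $h$, they all have the same sign. The path norm is $O(K^2)$, so after normalization the adversary obtains an error of order $h^2/D^2$.

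Averages of cosines over a dual lattice are familiar from Aharonov and Regev [1]. Orthogonal sinusoids already appear in the lower bounds of Barron [4].

## 4. Main Result: Adversarial Risk Analysis

We now show that this construction is essentially the worst case.

### 4.1. Comparison of Norms

**Theorem 2.** *For every $d\ge1$, $\varepsilon\in(0,1/4]$ and $f\in\mathcal G$,*
$$\|f\|_{(h)}\le\varepsilon+\exp\big(C(1+d_\varepsilon)\log^5(1/\varepsilon)\big)\,\|f\|_2 .$$

The width does not appear. Since $d_\varepsilon\le h/\sqrt\varepsilon$, the bound is also uniform in the dimension.

### 4.2. Non-Asymptotic Bound and Convergence Rate

**Theorem 3.** *Let $\varepsilon\in(0,1/4]$. If $n\ge d\exp\big(C(1+d_\varepsilon)\log^5(1/\varepsilon)\big)$, then $R_n(\hat f^{\rm LS})\le\varepsilon$.*

Theorems 1 and 3 locate a transition at $h\approx\sqrt\varepsilon$. For $h\le\sqrt\varepsilon$, the required ratio $n/d$ is at most quasi-polynomial in $1/\varepsilon$. For $h\ge\varepsilon^{1/2-a}$ with $a>0$ and $d\ge\varepsilon^{-a}$, it is at least $\exp(c\varepsilon^{-a})$ as $\varepsilon\to0$. Solving for $\varepsilon$ gives the minimax rate.

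**Corollary 4.** *Let $t=\log(n/d)$ and suppose that $C/h^2\le t\le d/C$. Then*
$$c\,\frac{h^2}{t^2}\le\inf_{\hat f}R_n(\hat f)\le R_n(\hat f^{\rm LS})\le C\,\frac{h^2(\log t)^{10}}{t^2}.$$

### 4.3. Proof Overview

Fix an attack, let $Z$ be the perturbed input, and take $L\approx\varepsilon^{-1/2}$. We ignore logarithms in this outline. Smoothing a neuron at scale $1/L$ changes it by about $1/L$ on a slab of width about $1/L$. If $Z$ gives that slab probability about $1/L$, as $X$ does, the expected change is $L^{-2}\approx\varepsilon$. The difficulty is that an attack can give some slabs a much larger probability.

In the first step, we find a set $\mathcal N$ of about $e^{hL}$ directions with the following property. If a unit vector $w$ has distance $\theta\ge1/L$ from $\mathcal N$, then every slab with normal $w$ and width $\theta/L$ has probability at most about $1/L$ (Lemma 8). We use Esseen's Fourier bound for concentration functions [10]. Covering the directions with large small-ball probability is an idea from Littlewood–Offord theory [19], though here the coordinates of $Z$ are dependent.

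In the second step, we construct a signed kernel that keeps the frequencies in tubes around the lines through $\mathcal N$. The description of shallow networks by tubes in frequency space goes back to Eldan and Shamir [9]. Each piece of our kernel is a weighted Ornstein–Uhlenbeck average. The smoothed network at $Z$ is therefore controlled by about $e^{hL}\|f\|_2$ (Lemma 9).

In the last step, we show that this kernel smooths a neuron with direction $w$ at scale $\theta/L$ or finer. By the first step, every neuron then changes by at most about $L^{-2}$ in expectation (Lemma 10).

## 5. Applications

### 5.1. Extension to $\ell_p$-Attacks

The attack in Theorem 1 can be spread evenly over the coordinates. This gives the same answer for other norms.

**Proposition 5.** *Let $p\in[2,\infty]$. Theorems 1–3 and Corollary 4 remain true if the supremum in (2) is taken over $\|\delta\|_{\ell_p}\le h\,d^{1/p-1/2}$.*

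For $\ell_\infty$-attacks of radius $r\le d^{-1/2}$, the effective dimension is thus $\min\{d,r\sqrt{d/\varepsilon}\}$.

### 5.2. Extension to General Covariates and Activations

Since $\mathcal G$ is translation invariant, the upper bounds need only a Gaussian component in the covariates.

**Proposition 6.** *Let $X=S+G$, where $S$ is any random vector independent of $G$, and define all norms using the law of $X$. Then Theorem 2 holds with the same constant. If also $\sup_{|w|=1}\mathbb E(w\cdot S)^4\le B$, then Theorem 3 holds for this design with $C$ depending only on $B$.*

This includes Gaussians with covariance at least $I_d$ and arbitrary mixtures of them.

The inequality also covers other activations. Suppose that $\phi(t)=\phi_0+\int\sigma(t-b)\rho(db)$ with $\int(1+|b|)\,d|\rho|<\infty$. This holds for the sigmoid, tanh, softplus and GELU functions, with $\rho(db)=\phi''(b)\,db$. Then $\sum_ja_j\phi(w_j\cdot x+b_j)$ belongs to $\mathcal G$ whenever $|\rho|(\mathbb R)\sum_j|a_j||w_j|\le1$.

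## 6. Conclusion and Discussion

For two-layer networks of bounded norm, robust accuracy behaves differently from both average and uniform accuracy. At a fixed error level its sample complexity is linear in the dimension. In high dimension it is exponential in $h/\sqrt\varepsilon$, and least squares is optimal up to logarithms in the exponent.

Our bounds on $\log(n/d)$ differ by a factor of order $\log^5(1/\varepsilon)$, and we do not know whether any logarithm is needed. We have not treated radii that grow with $d$. The results are statistical, and we make no claim about the cost of computing $\hat f^{\rm LS}$.

## Appendix A. Proof for Main Result in Section 4

### A.1. Overview

In Sections A.1–A.4, fix an integer $L\ge3$ and put $\ell=\log L$. Fix a Borel set $A$ with $\gamma(A)\ge L^{-4}$ and a Borel map $\delta(\cdot)$ with $|\delta(x)|\le h$. Let $Z$ be $X+\delta(X)$ conditioned on $X\in A$.

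**Proposition 7.** *For every $f\in\mathcal G$,*
$$\mathbb E|f(Z)|\le C\ell^3L^{-2}+\exp\big(C(hL+1)\ell^3\big)\|f\|_2 .$$

*Proof.* Section A.3 constructs signed measures $\nu_z$ with total mass one and finite absolute first moment. They reproduce the neurons with $w=0$ exactly. For the other neurons, apply Lemma 10 to $(w,b)/|w|$ and integrate against $|\mu|$. This gives
$$\mathbb E\Big|f(Z)-\int f\,d\nu_Z\Big|\le C\ell^3L^{-2}\int|w|\,d|\mu|\le C\ell^3L^{-2}.$$
Lemma 9 bounds $\mathbb E|\int f\,d\nu_Z|$. ∎

### A.2. Directions of Concentration

Define $Q(w,u)=\sup_{b\in\mathbb R}\mathbb P(|w\cdot Z+b|\le u)$ and $\alpha=70\ell/L$.

**Lemma 8.** *There is a nonempty finite set $\mathcal N=-\mathcal N$ of unit vectors with $\log|\mathcal N|\le C(hL+\ell)\ell$ and the following property. Every unit vector $w$ with $\theta:=\mathrm{dist}(w,\mathcal N)\ge1/L$ satisfies $Q(w,\theta/L)\le\alpha$.*

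*Proof. Step 1: One scale.* Let $t>0$ and $v\in\mathbb R^d$. Suppose that $w_1,\dots,w_r$ lie within distance $2t$ of $v$, are pairwise at least $t$ apart, and satisfy $Q(w_j,2t/L)>\alpha$. We claim that $r<N_1:=L^6e^{4hL}$.

Choose $b_j$ with $\mathbb P(|w_j\cdot Z+b_j|\le2t/L)>\alpha$. Put $u_j=(w_j-v)/t$ and
$$F_\omega(x)=\frac1r\sum_{j=1}^re^{i\omega b_j/t}e^{i\omega u_j\cdot x}.$$
The Fejér kernel
$$\frac1L\int_{-L}^L\Big(1-\frac{|\omega|}L\Big)e^{i\omega y/t}\,d\omega=\Big(\frac{\sin(Ly/2t)}{Ly/2t}\Big)^2$$
is nonnegative, and it is at least $1/2$ for $|y|\le2t/L$. Substitute $y=w_j\cdot Z+b_j$ and average over $j$. The common factor $e^{i\omega v\cdot Z/t}$ has modulus one, so
$$\alpha<\frac2L\int_{-L}^L\mathbb E|F_\omega(Z)|\,d\omega.\tag{4}$$

We have $|u_j|\le2$, and $|u_j-u_{j'}|\ge1$ for $j\ne j'$. The Hilbert–Schmidt norm of the $k$th derivative therefore satisfies
$$\mathbb E\|\nabla^kF_\omega(X)\|_{\rm HS}^2\le\frac1{r^2}\sum_{j,j'}|\omega^2u_j\cdot u_{j'}|^ke^{-\omega^2|u_j-u_{j'}|^2/2}\le(2\omega)^{2k}\big(r^{-1}+e^{-\omega^2/2}\big).$$
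Taylor expansion gives $\sup_{|\delta|\le h}|F_\omega(x+\delta)|\le\sum_{k\ge0}h^k\|\nabla^kF_\omega(x)\|_{\rm HS}/k!$. By the Cauchy–Schwarz and Minkowski inequalities and $\gamma(A)^{-1/2}\le L^2$,
$$\mathbb E|F_\omega(Z)|\le L^2e^{2h|\omega|}\big(r^{-1/2}+e^{-\omega^2/4}\big).$$

Use this bound for $|\omega|\ge16\ell$, where $2h|\omega|\le\omega^2/8$, and use $|F_\omega|\le1$ elsewhere. If $r\ge N_1$, the integral in (4) is at most
$$32\ell+2L^3e^{2hL}r^{-1/2}+2L^2\int_{16\ell}^\infty e^{-\omega^2/8}d\omega\le32\ell+3\le35\ell .$$
This contradicts (4) and proves the claim.

*Step 2: All scales.* For $0\le i\le I:=\lceil\log_2L\rceil$, put $t_i=2^{-i}$ and
$$W_i=\{w:|w|=1,\ Q(w,2t_i/L)>\alpha\}.$$
Let $\mathcal N_i$ be a maximal subset of $W_i$ with pairwise distances at least $t_i$. Every point of $W_i$ is at distance less than $t_i$ from $\mathcal N_i$.

Step 1 with $v=0$ gives $|\mathcal N_0|\le N_1$. Since $W_{i+1}\subset W_i$, the balls of radius $t_i=2t_{i+1}$ around $\mathcal N_i$ cover $\mathcal N_{i+1}$. Step 1 then gives $|\mathcal N_{i+1}|\le N_1|\mathcal N_i|$.

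Let $\mathcal N$ consist of all the $\mathcal N_i$, one arbitrary unit vector, and their negatives. Then $|\mathcal N|\le4N_1^{I+1}$, and every unit vector is within $\sqrt2$ of $\mathcal N$. If $\theta\ge1/L$, choose $0\le i\le I$ with $t_i\le\theta<2t_i$. Then $w\notin W_i$, so $Q(w,\theta/L)\le Q(w,2t_i/L)\le\alpha$. ∎

### A.3. The Smoothing Kernel

Take $\mathcal N$ from Lemma 8. For a sufficiently large universal constant $C_1\ge1$, set
$$M=\lceil C_1(hL+\ell)\ell\rceil,\qquad\Lambda=36C_1L\ell^2,\qquad\lambda=\frac1{2\Lambda^2},\qquad s^2=\frac{M\lambda}2 .$$
These parameters satisfy
$$|\mathcal N|e^{-M/512}+e^{-M/4}\le L^{-2},\qquad\Lambda\ge\max\{L,12M\ell\},\qquad3M\lambda\le\tfrac1{16}.\tag{5}$$

For $v\in\mathcal N$, put
$$\Pi_v=I-vv^\top,\qquad|\xi|_v^2=|\Pi_v\xi|^2+L^{-2}(v\cdot\xi)^2 .$$
Let $V(y)$ maximize $v\cdot y$ over $v\in\mathcal N$, with ties broken in a fixed order. The functions
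$$\chi_v(\xi)=\mathbb P\big(V(s\xi+G)=v\big)$$
are smooth and sum to one. Ties have probability zero, so $\chi_{-v}(-\xi)=\chi_v(\xi)$.

Let $\Phi(q)=\sum_{k=M}^{3M}c_kq^k$ be the polynomial of Lemma 12, and put $a_k=1-(1-k\lambda)^2$. For $z\in\mathbb R^d$, define
$$m_z(\xi)=\sum_{v\in\mathcal N}\chi_v(\xi)\sum_{k=M}^{3M}c_k\exp\Big(-\frac{a_k}2|\xi|_v^2-ik\lambda\,\xi\cdot\Pi_vz\Big).\tag{6}$$

**Lemma 9.** *The function $e^{i\xi\cdot z}m_z(\xi)$ is the Fourier transform of a real signed measure $\nu_z$ with finite absolute first moment, total mass one and mean $z$. For $f\in\mathcal G$,*
$$\mathbb E\Big|\int f\,d\nu_Z\Big|\le\exp\big(C(hL+1)\ell^3\big)\|f\|_2 .$$

*Proof.* Write $z=x+\delta$ with $|\delta|\le h$, and fix $v$ and $k$. Then
$$z-k\lambda\Pi_vz=(1-k\lambda)x+\delta',\qquad\delta'=(I-k\lambda\Pi_v)\delta+k\lambda(v\cdot x)v ,$$
so that $|\delta'|\le h+k\lambda|v\cdot x|$. The $(v,k)$ term of $e^{i\xi\cdot z}m_z(\xi)$ is $c_ke^{i(1-k\lambda)\xi\cdot x}\Psi(\xi)$, where
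$$\Psi(\xi)=\chi_v(\xi)e^{i\delta'\cdot\xi}e^{-a_k|\xi|_v^2/2}=L\int\chi_v(\xi)e^{i\delta'\cdot\xi}e^{-a_k|\xi-tv|^2/2}\,\pi(dt)$$
and $\pi=N(0,(L^2-1)/a_k)$.

With $u=\xi-tv$, the integrand is a constant of modulus one times
$$\Big[\chi_v(tv+u)e^{-s^2|u|^2/2}\Big]\Big[e^{i\delta'\cdot u-(a_k-s^2)|u|^2/2}\Big].$$
We use the spaces $H_a$ of Lemma 11. By part (iv), the first factor has norm at most one in $H_{s^2}$. Since $a_k\ge k\lambda$ and $k\ge M$, we have $a_k-s^2\ge k\lambda/2$. Parts (i)–(iii) and Minkowski's integral inequality give
$$\|\Psi\|_{H_{a_k}}\le L\exp\Big(\frac{|\delta'|^2}{k\lambda}\Big)\le L\exp\Big(\frac{4h^2\Lambda^2}M+\frac{(v\cdot x)^2}8\Big).$$

Let $\beta$ represent $\Psi$ in $H_{a_k}$. The $(v,k)$ term is then the Fourier transform of the measure
$$f\mapsto c_k\,\mathbb E\big[\beta(G)\,f\big((1-k\lambda)x+\sqrt{a_k}\,G\big)\big],$$
which has finite absolute moments. The sum of these measures is $\nu_z$. By uniqueness of Fourier transforms, it depends only on $z$.

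The measure is real because $m_z(-\xi)=\overline{m_z(\xi)}$. Its mass is $m_z(0)=\Phi(1)=1$. Its mean is $z$, because $\sum_v\chi_v=1$ and $\sum_kkc_k=\Phi'(1)=0$ imply $\nabla m_z(0)=0$.

Finally, $(1-k\lambda)X+\sqrt{a_k}G$ has law $\gamma$, and $\mathbb Ee^{(v\cdot X)^2/4}=\sqrt2$. Applying Cauchy–Schwarz in $G$ and then in $X$ gives
$$\mathbb E\Big|\int f\,d\nu_Z\Big|\le\gamma(A)^{-1}\,|\mathcal N|\,27^M\cdot2L\,e^{4h^2\Lambda^2/M}\,\|f\|_2 .$$
Here $M+\log|\mathcal N|\le C(hL+1)\ell^2$ and $h^2\Lambda^2/M\le ChL\ell^3$. ∎

### A.4. Error on a Single Neuron

**Lemma 10.** *For every unit vector $w$ and every $b\in\mathbb R$,*
$$\mathbb E\Big|\int\sigma(w\cdot y+b)\,\nu_Z(dy)-\sigma(w\cdot Z+b)\Big|\le C\ell^3L^{-2}.$$

*Proof.* Recall that $\sigma(t)=(t+|t|)/2$ and $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$. Put $t=w\cdot z+b$. Lemma 9 and Fubini's theorem give
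$$\int\sigma(w\cdot y+b)\,\nu_z(dy)-\sigma(t)=\frac1\pi\int_0^\infty\mathrm{Re}\big[e^{i\omega t}(1-m_z(\omega w))\big]\frac{d\omega}{\omega^2}.\tag{7}$$

*Step 1: Remove the dependence on $z$.* Put $y_v=\omega|w|_v/\Lambda$, and note that $|w|_v\in[1/L,1]$. Define
$$\bar m(\omega)=\sum_v\chi_v(\omega w)\,\Phi(e^{-y_v^2/2})\in[0,1].$$
Since $a_k=2k\lambda-k^2\lambda^2$ and $\mathbb Ee^{ug}=e^{u^2/2}$, formula (6) can be written as
$$m_z(\omega w)=\sum_v\chi_v(\omega w)\,\mathbb E_g\Phi\big(e^{-y_v^2/2-y_v\zeta_v}\big),\qquad\zeta_v=\frac1{2\Lambda}\Big(g+i\,\frac{\Pi_vw\cdot z}{|w|_v}\Big).$$

At $z=X+\delta(X)$, we have $2\Lambda|\zeta_v|\le r:=|g|+|u_v\cdot X|+1$, where $u_v=\Pi_vw/|w|_v$ has norm at most one. By (5),
$$6M(2|\zeta_v|+|\zeta_v|^2)\le\frac{r+r^2/16}{2\ell}.$$
Hölder's inequality, with unconditional expectations on the right, gives
$$\mathbb E\big[re^{(r+r^2/16)/(2\ell)}\,\big|\,X\in A\big]\le\gamma(A)^{-1/\ell}\,(\mathbb Er^{2\ell})^{1/(2\ell)}\,(\mathbb Ee^{r+r^2/16})^{1/(2\ell)}\le C\sqrt\ell .$$
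Lemma 12(c) therefore yields
$$\mathbb E|m_Z(\omega w)-\bar m(\omega)|\le C\sqrt\ell\,\Lambda^{-1}\min\{\omega^2/\Lambda^2,1\}.$$
Replacing $m_Z$ by $\bar m$ in (7) thus costs at most $C\sqrt\ell/\Lambda^2$ in expectation.

*Step 2: Low frequencies.* Let $v_*\in\mathcal N$ be closest to $w$, and put
$$\theta=|w-v_*|,\qquad K=\frac L{4(\theta+1/L)}.$$
For $v\ne v_*$, the event $V(s\omega w+G)=v$ implies
$$(v-v_*)\cdot G\ge\frac{s\omega}2\big(|w-v|^2-\theta^2\big).$$
Since $|v-v_*|\le|w-v|+\theta$, it follows that
$$\chi_v(\omega w)\le\exp\big(-s^2\omega^2(|w-v|-\theta)^2/8\big).$$

Let $\omega\le K$. There are two cases.

- If $\omega(|w-v|-\theta)>\Lambda/4$, then $\chi_v(\omega w)\le e^{-M/512}$, because $s^2\Lambda^2=M/4$.
- Otherwise $\omega|w|_v\le\omega(|w-v|+1/L)\le\Lambda/2$. Then $e^{-y_v^2/2}\ge7/8$, and Lemma 12(b) gives $1-\Phi(e^{-y_v^2/2})\le e^{-M/4}$.

By (5), $1-\bar m(\omega)\le L^{-2}$ on $[0,K]$. Also $1-\bar m(\omega)\le3\omega^2/(2\Lambda^2)$, because $\Phi$ is 3-Lipschitz on $[0,1]$. Splitting the integral at $\omega=1$ gives
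$$\int_0^K(1-\bar m(\omega))\,\omega^{-2}d\omega\le3L^{-2}.$$

*Step 3: High frequencies.* Fix $G$ and write $V_\omega=V(s\omega w+G)$. This vector maximizes $s\omega(v\cdot w)+v\cdot G$, a family of affine functions of $\omega$. The slope of the maximizing function is nondecreasing, so $V_\omega\cdot w$ is nondecreasing in $\omega$.

Consequently $|w|_{V_\omega}^2=1-(1-L^{-2})(V_\omega\cdot w)^2$ is first nondecreasing and then nonincreasing. The total variation of $\omega\mapsto\log|w|_{V_\omega}$ is therefore at most $2\ell$.

Put
$$\psi_G(\omega)=1-\Phi\big(\exp(-\omega^2|w|_{V_\omega}^2/(2\Lambda^2))\big)\in[0,1],$$
so that $1-\bar m=\mathbb E_G\psi_G$. The map $u\mapsto\Phi(\exp(-e^{2u}/2))$ is 3-Lipschitz. Hence the total variation of $\psi_G(\omega)/\omega^2$ on $[K,\infty)$ is at most
$$K^{-2}+3\int_K^\infty\omega^{-3}d\omega+6\ell K^{-2}.$$
Integrating by parts, averaging over $G$, and also using the trivial bound, we obtain
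$$\Big|\int_K^\infty\cos(\omega t)\,(1-\bar m(\omega))\frac{d\omega}{\omega^2}\Big|\le\min\Big\{\frac1K,\ \frac{10\ell}{K^2|t|}\Big\}.\tag{8}$$

*Step 4: Average over $Z$.* If $\theta<1/L$, then (8) is at most $1/K\le8L^{-2}$.

Otherwise put $u=\theta/L\le2/L$. Then $1/K\le8u$, so (8) is at most $C\ell u\min\{1,u/|t|\}$. By Lemma 8, $w\cdot Z+b$ falls in each interval $[(2j-1)u,(2j+1)u]$ with probability at most $\alpha$. Summing over $|j|\le L$, and using $u/|t|\le1/L$ outside these intervals, gives
$$\mathbb E\min\Big\{1,\frac u{|w\cdot Z+b|}\Big\}\le C\alpha\ell+\frac1L\le\frac{C\ell^2}L .$$
In both cases the expectation of (8) is at most $C\ell^3L^{-2}$. Combining this with Steps 1 and 2 in (7) proves the lemma. ∎

### A.5. Proofs of the Main Statements

*Proof of Theorem 2.* Let $A=\{x:\max_{|\delta|\le h}|f(x+\delta)|>\varepsilon/2\}$. If $\gamma(A)\le\varepsilon^2/4$, the Lipschitz property gives
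$$\|f\|_{(h)}\le\varepsilon/2+\|(|f|+h)1_A\|_2\le\varepsilon+\|f\|_2 .$$
Suppose instead that $\gamma(A)>\varepsilon^2/4$. Since $\|f\|_{(h)}\le\|f\|_2+1$, it suffices to prove
$$\|f\|_2\ge\exp\big(-C(1+d_\varepsilon)\log^5(1/\varepsilon)\big).\tag{9}$$

First let $d\ge h/\sqrt\varepsilon$. For $x\in A$, let $\delta(x)$ be the first element of a fixed countable dense subset of the ball with $|f(x+\delta(x))|>\varepsilon/2$. Set $\delta(x)=0$ elsewhere. Take
$$L=\big\lceil C'\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)\big\rceil,$$
with $C'$ so large that $L^{-4}\le\varepsilon^2/4$ and the first term in Proposition 7 is at most $\varepsilon/4$. As $\mathbb E|f(Z)|\ge\varepsilon/2$, that proposition gives $\|f\|_2\ge(\varepsilon/4)\exp(-C(hL+1)\ell^3)$. This implies (9).

Now let $d<h/\sqrt\varepsilon$. By Gaussian concentration, $A$ contains a point of norm at most $R=\sqrt d+2\sqrt{\log(2/\varepsilon)}$. By the Lipschitz property, $|f|\ge\varepsilon/4$ on a cube of side $\varepsilon/(2\sqrt d)$ inside the ball of radius $R+2$. Therefore
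$$\|f\|_2^2\ge\frac{\varepsilon^2}{16}\Big(\frac\varepsilon{2\sqrt{2\pi d}}\Big)^de^{-(R+2)^2/2}\ge e^{-Cd\log(1/\varepsilon)},$$
where we used $d\le\varepsilon^{-1/2}$. This also implies (9). ∎

*Proof of Theorem 3.* Apply Theorem 2 to $(\hat f^{\rm LS}-f^*)/2\in\mathcal F$ with accuracy $\varepsilon/4$. Lemma 13 gives
$$R_n(\hat f^{\rm LS})\le\varepsilon/2+\exp\big(C(1+d_\varepsilon)\log^5(1/\varepsilon)\big)(d/n)^{1/12}.$$
The last term is at most $\varepsilon/2$ when the constant in the assumption on $n$ is large enough. ∎

*Proof of Corollary 4.* For the lower bound, take $\varepsilon=(ch/t)^2$ with $c$ from Theorem 1. The assumptions give $d_\varepsilon=t/c\ge C_0$, so $n=d\exp(c\,d_\varepsilon)$.

For the upper bound, take $\varepsilon=C'h^2(\log t)^{10}/t^2$. Since $t\ge h^{-2}$, we have $\log(1/\varepsilon)\le3\log t$. Hence
$$(1+d_\varepsilon)\log^5(1/\varepsilon)\le3^5\big((\log t)^5+t/\sqrt{C'}\big).$$
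Theorem 3 applies once $C'$, and then the lower bound on $t$, are chosen large enough. ∎

## Appendix B. Proof for Applications

*Proof of Proposition 5.* The $\ell_p$-ball of radius $hd^{1/p-1/2}$ lies in the Euclidean ball of radius $h$, which gives the upper bounds. It contains the $\ell_\infty$-ball of radius $h/\sqrt d$. The proof of Theorem 1 in Appendix D uses only perturbations in the latter ball. ∎

*Proof of Proposition 6.* For each value of $S$, the function $f(S+\cdot)$ belongs to $\mathcal G$. Apply Theorem 2 to it, take the $L^2$-norm over $S$, and use Minkowski's inequality. The second claim follows as in the proof of Theorem 3, because Lemma 13 covers this design. ∎

## Appendix C. Supportive Results

For $a>0$, let $H_a$ be the Hilbert space of functions
$$\Psi(\xi)=\mathbb E\big[\beta(G)e^{i\sqrt a\,\xi\cdot G}\big],\qquad\beta\in L^2(\gamma;\mathbb C),$$
with $\|\Psi\|_{H_a}=\|\beta\|_{L^2(\gamma)}$. This is the reproducing kernel Hilbert space of a Gaussian kernel. The next facts are classical. Part (iii) is the Cameron–Martin formula and part (iv) is the Fourier–Wiener transform; see [15] for background.

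**Lemma 11.**

*(i) Translations preserve the norm of $H_a$.*

*(ii) $\|\Psi_1\Psi_2\|_{H_{a_1+a_2}}\le\|\Psi_1\|_{H_{a_1}}\|\Psi_2\|_{H_{a_2}}$.*

*(iii) The function $e^{i\delta\cdot\xi-a|\xi|^2/2}$ has norm $e^{|\delta|^2/(2a)}$ in $H_a$.*

*(iv) For $\varphi\in L^2(\gamma)$, the function $e^{-a|\xi|^2/2}\,\mathbb E\varphi(\sqrt a\,\xi+G)$ has norm $\|\varphi\|_{L^2(\gamma)}$ in $H_a$.*

*Proof.* A translation multiplies $\beta$ by a function of modulus one, which gives (i). For (ii), let $G_1,G_2$ be independent and take the conditional expectation of $\beta_1(G_1)\beta_2(G_2)$ given $\sqrt{a_1}G_1+\sqrt{a_2}G_2$. For (iii), take $\beta(y)=\exp(\delta\cdot y/\sqrt a-|\delta|^2/(2a))$.

For (iv), the Hermite polynomials with multi-index $\kappa$ satisfy
$$\mathbb E\,\mathrm{He}_\kappa(y+G)=y^\kappa,\qquad\mathbb E\big[\mathrm{He}_\kappa(G)e^{iy\cdot G}\big]=(iy)^\kappa e^{-|y|^2/2}.$$
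Thus $\varphi=\sum_\kappa\varphi_\kappa\mathrm{He}_\kappa$ corresponds to $\beta=\sum_\kappa(-i)^{|\kappa|}\varphi_\kappa\mathrm{He}_\kappa$, which has the same norm. ∎

Next, for an integer $M\ge1$, consider the Bernstein polynomial of a ramp:
$$\Phi(q)=\sum_{k=0}^{3M}\min\{1,\sigma(k/M-1)\}\binom{3M}kq^k(1-q)^{3M-k}.$$
It is a soft version of the usual amplification by majority vote.

**Lemma 12.**

*(a) $\Phi(q)=\sum_{k=M}^{3M}c_kq^k$ with $\sum_k|c_k|\le27^M$. Also $\Phi(1)=1$ and $\Phi'(1)=0$.*

*(b) On $[0,1]$, we have $0\le\Phi\le1$ and $0\le\Phi'\le3$. On $[7/8,1]$, we have $1-\Phi\le e^{-M/4}$.*

*(c) For $y\ge0$ and $\zeta\in\mathbb C$,*
$$\big|\Phi(e^{-y^2/2-y\zeta})-\Phi(e^{-y^2/2})\big|\le C|\zeta|\min\{y^2,1\}\exp\big(6M(2|\zeta|+|\zeta|^2)\big).$$

*Proof.* Only terms with $k>M$ are nonzero. Expanding the powers of $1-q$ bounds the coefficient sum by $\sum_k\binom{3M}k2^{3M-k}=27^M$. Differentiation gives
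$$\Phi'(q)=3\sum_{k=M}^{2M-1}\binom{3M-1}kq^k(1-q)^{3M-1-k}.\tag{10}$$
This proves (a) and the first part of (b). For $q\ge7/8$, Hoeffding's inequality gives
$$1-\Phi(q)\le\mathbb P(\mathrm{Bin}(3M,q)<2M)\le e^{-6M(5/24)^2}\le e^{-M/4}.$$

For (c), note that $3M-1-k\ge M$ in (10). Take absolute values, insert the factor $(3M-1-k)/M\ge1$, and extend the sum to all $k$. For complex $q$ this gives
$$|\Phi'(q)|\le9|1-q|\,(|q|+|1-q|)^{3M}.$$
Put $q_t=e^{-y^2/2-ty\zeta}$ for $t\in[0,1]$, and $E=e^{2|\zeta|+|\zeta|^2}$. Both $|dq_t/dt|$ and $|q_t-q_0|$ are at most $y|\zeta|e^{-y^2/4+|\zeta|^2}$. Since $q_0\in[0,1]$ and $ye^{-y^2/4}\le1$,
$$|q_t|+|1-q_t|\le1+2|\zeta|e^{|\zeta|^2}\le E,\qquad|1-q_t|\le(y+y^2)E .$$
Hence $|\Phi(q_1)-\Phi(q_0)|\le9|\zeta|(y^2+y^3)e^{-y^2/4}E^{3M+2}$, which implies (c). ∎

The last lemma is a standard $L^2$-bound of the type in [3]. Its exponent is not optimal, but any positive exponent suffices here.

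**Lemma 13.** *Suppose that the covariates satisfy $\sup_{|w|=1}\mathbb E(w\cdot X)^4\le B$ and that $n\ge d$. Then $\mathbb E\|\hat f^{\rm LS}-f^*\|_2\le C_B(d/n)^{1/12}$, where $C_B$ depends only on $B$.*

*Proof.* We use the contraction principle [16, Theorem 4.12]. For independent random signs $r_i$, a bounded set $T\subset\mathbb R^n$, and 1-Lipschitz maps $\phi_i$ vanishing at zero, it states that
$$\mathbb E\sup_{t\in T}\Big|\sum_ir_i\phi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_ir_it_i\Big|.$$
Let $\eta_i$ denote either $r_i$ or $e_i$. The supremum over $\mathcal F$ of the absolute value of a linear functional is a supremum over single neurons. By symmetry of $\eta_i$, homogeneity of $\sigma$ and contraction,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\eta_if(X_i)\Big|\le\frac2n\,\mathbb E\Big|\sum_i\eta_i(X_i,1)\Big|\le C_B\sqrt{d/n}.\tag{11}$$

Put $u=\hat f^{\rm LS}-f^*\in2\mathcal F$. Optimality gives $\sum_iu(X_i)^2\le2\sum_ie_iu(X_i)$. By (11), $\mathbb E[n^{-1}\sum_i|u(X_i)|]\le C_B(d/n)^{1/4}$.

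Symmetrization, contraction and (11) show that the empirical and population $L^1$-norms differ, uniformly over $2\mathcal F$, by at most $C_B\sqrt{d/n}$ in expectation. Hence $\mathbb E\|u\|_1\le C_B(d/n)^{1/4}$. Finally, $\|u\|_4\le C_B$ by Minkowski's inequality, and $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$. Jensen's inequality completes the proof. ∎

## Appendix D. Proof of the Lower Bound

*Proof of Theorem 1.* Let $c_1\le1/100$ be a small constant, and put
$$D=\lfloor c_1d_\varepsilon\rfloor,\qquad k=\lfloor d/D\rfloor\ge100,\qquad K=\pi D/h .$$
We choose $C_0$ large enough that $D\ge200$.

*Step 1: Construction.* Let $W=\{\pm D^{-1/2}\}^D$ and $\psi(t)=\cos(Kt)e^{-t^2/2}$. Define
$$F(y)=2^{-D}\sum_{w\in W}\psi(w\cdot y),\qquad y\in\mathbb R^D .$$
We have $\psi(t)=\int\sigma(t-b)\psi''(b)\,db$, and $\int|\psi''(b)|\sqrt{1+b^2}\,db\le C_2K^2$ for a universal $C_2\ge1$.

By Hoeffding's inequality and a greedy choice, there is a set $U\subset\{\pm k^{-1/2}\}^k$ with $|U|\ge e^{k/8}/2$ and $|u\cdot u'|\le1/2$ for distinct $u,u'\in U$. Divide the first $Dk$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(D)}\in\mathbb R^k$, and put $P_ux=(u\cdot x^{(j)})_{j\le D}$. Then $P_uP_{u'}^\top=(u\cdot u')I_D$, and
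$$f_u(x):=\frac{F(P_ux)}{C_2K^2}\in\mathcal F .$$

*Step 2: Small $L^2$-norm.* We claim that
$$\mathbb EF(y+\tau G)^2\le3e^{-D/8}\qquad\text{for all }y\in\mathbb R^D,\ \tau^2\in[3/4,1].\tag{12}$$
Expand the square as an average over pairs $(w,w')$. A fraction at most $2e^{-D/8}$ of the pairs has $|w\cdot w'|>1/2$, and for these we use $|\psi|\le1$.

For any other pair, $\tau w\cdot G$ is Gaussian given $w'\cdot G$, with variance at least $9/16$. Write $\psi(t)=\mathrm{Re}\,\mathbb Ee^{i\Omega t}$ with $\Omega\sim N(K,1)$. The conditional mean of $\psi(w\cdot(y+\tau G))$ then has modulus at most
$$\mathbb Ee^{-9\Omega^2/32}\le e^{-9K^2/50}\le e^{-D/8}.$$
This proves (12).

*Step 3: Separation under attack.* Fix distinct $u,u'\in U$. Round each coordinate of $P_uX$ to the nearest multiple of $\pi\sqrt D/K=h/\sqrt D$, and call the result $z$. Put $\delta=P_u^\top(z-P_uX)$. Then $P_u(X+\delta)=z$, and
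$$|\delta|\le\frac h2,\qquad\|\delta\|_{\ell_\infty}\le\frac h{2\sqrt{Dk}}\le\frac h{\sqrt d}.$$

Write $z_j=n_j\pi\sqrt D/K$ with integers $n_j$. Then $\cos(Kw\cdot z)=(-1)^{\sum_jn_j}$ for every $w\in W$. Since $\mathbb E|z|^2\le9D/4$, Jensen's inequality gives
$$\mathbb E|F(z)|=\mathbb E\Big[2^{-D}\sum_{w\in W}e^{-(w\cdot z)^2/2}\Big]\ge e^{-\mathbb E|z|^2/(2D)}\ge e^{-9/8}.$$

With $\rho=u\cdot u'$, we have $P_{u'}(X+\delta)=\rho z+\sqrt{1-\rho^2}\,G$, where $G$ is independent of $z$. By (12), $\mathbb E|F(P_{u'}(X+\delta))|\le\sqrt3e^{-D/16}$. Therefore
$$\|f_u-f_{u'}\|_{(h)}\ge\frac{e^{-9/8}-\sqrt3e^{-D/16}}{C_2K^2}\ge\frac1{4C_2K^2}.$$

*Step 4: Testing.* By (12), the Kullback–Leibler divergence of the sample under $f_u$ from the sample under $f^*=0$ is
$$\frac n2\|f_u\|_2^2\le J:=\frac32ne^{-D/8}.$$
Fano's inequality [21, Chapter 2] states that every test for a uniformly chosen $u\in U$ errs with probability at least $1-(J+\log2)/\log|U|$. If $n\le ke^{D/8}/50$, this is at least $1/2$, because $\log|U|\ge k/10$ and $k\ge100$.

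Apply this to the test that selects the $f_u$ nearest to $\hat f$ in $\|\cdot\|_{(h)}$. Step 3 gives
$$R_n(\hat f)\ge\frac1{16C_2K^2}=\frac{h^2}{16\pi^2C_2D^2}\ge\frac\varepsilon{16\pi^2C_2c_1^2}>\varepsilon$$
when $c_1$ is small enough. Finally, $k\ge d/(2D)$ and $D\ge200$ imply
$$ke^{D/8}/50\ge de^{D/16}\ge d\exp(c_1d_\varepsilon/32).$$
The theorem follows with $c=c_1/32$. ∎
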